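\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\op}{\mathfrak{O}}
\newcommand{\qo}[1]{\mathrm{qo}\left(#1\right)}
\newcommand{\upsets}[1]{\mathrm{ss}\left(#1\right)}
\newcommand{\ot}{\mathrm{o.t.}}
\newcommand{\tri}{\mathrel{\triangleleft}}

\title[Better elastic set systems and the inclusion ordering]
{Better elastic set systems and the inclusion ordering:
a short proof of Akama's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A set system is better elastic if the quasi-ordering that it induces on
its points is a better quasi-ordering (BQO). Akama proved that every
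monotone image of a better elastic set system is better elastic. We give
a short proof that uses only the definition of a BQO by barriers. We
show that a set system is better elastic exactly when its members form a
BQO under reverse inclusion, a property that monotone functions
evidently preserve. The proof also gives Akama's ordinal bound, for all
countable ordinals. As a supplement, we confirm his conjecture on unions
of members of a better elastic set system, and we correct his criterion
for such unions to have finite elasticity.
\end{abstract}

\maketitle

\section{Introduction}

By a \emph{set system} we mean a family $\cL$ of subsets of some set.
It carries two quasi-orderings. One is $(\cL,\supseteq)$, which compares
the members. The other is $\qo{\cL}=(\bigcup\cL,\ \preceq_\cL)$, which
compares the points:
\[
 x\preceq_\cL y \iff
 \text{every member of $\cL$ that contains $x$ contains $y$.}
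\]

Motivated by learning from positive data, Akama related set systems to
\emph{well quasi-orderings} (\textsc{wqo}s) and to Nash-Williams'
\emph{better quasi-orderings}~\cite{NW} (\textsc{bqo}s), in three steps.
\medskip

(i) A set system $\cL$ is \emph{finitely elastic} (an \textsc{fess}) if
there are no points $t_0,t_1,\ldots$ and members $L_1,L_2,\ldots$ such
that
\begin{equation}\label{eq:elastic}
 \{t_0,\ldots,t_{j-1}\}\subseteq L_j\not\ni t_j\qquad(j\ge1).
\end{equation}
The upper-closed subsets of a quasi-ordering $\cX$ form a set system
$\upsets{\cX}$ with $\qo{\upsets{\cX}}=\cX$. It is an \textsc{fess}
exactly when $\cX$ is a \textsc{wqo}~\cite{Akama11}.
\medskip

(ii) A function $\op:\cM\to\cL$ between set systems is a
\emph{deformation} if it preserves inclusion. A deformation that is
defined and continuous on the whole Cantor space $P(\bigcup\cM)$ takes
an \textsc{fess} $\cM$ to an \textsc{fess}~\cite{Akama11}.
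\medskip

(iii) A set system $\cL$ is \emph{better elastic} (a \textsc{bess}) if
$\qo{\cL}$ is a \textsc{bqo}. The main theorem of \cite{Akama12},
Theorem~2 there, says that \emph{every} deformation takes a
\textsc{bess} to a \textsc{bess}.
\medskip

Our purpose is to give a simpler proof of the theorem in (iii). The only
earlier proof that we know of is the original one. It represents $\op$
by a relation $R$ between points and sets, builds an auxiliary
quasi-ordering $Q_R$ out of $R$ and a powerset ordering, and compares
$Q_R$ with the quasi-ordering of the image. It then quotes four results
from Marcone~\cite{Marcone94}\cite{Marcone01}: the reduction to smooth
barriers, the indecomposability of their order types, the properties of
the square of a barrier, and the preservation theorem for the powerset
ordering.

We use no representation of $\op$, no auxiliary or powerset ordering,
and no smooth barriers, and we quote no theorem. A deformation acts on
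members, so we restate better elasticity in terms of members:
\begin{equation}\label{eq:char}
 \qo{\cL}\text{ is a \textsc{bqo}}\iff
 (\cL,\supseteq)\text{ is a \textsc{bqo}}.
\end{equation}
The reason is that a failure of $x\preceq_\cL y$ is witnessed by a
member, while a failure of $L\supseteq L'$ is witnessed by a point. Each
direction of \eqref{eq:char} takes one choice of witnesses, and the
right-hand side passes at once to monotone images.

The technique is classical. Choosing witnesses along the square of a
barrier is the standard way to show that powersets preserve
\textsc{bqo}s. It goes back to Nash-Williams~\cite{NW}; see
\cite[Theorem~9]{Marcone01}, \cite[Theorem~2.16]{PS} and, for sequences,
\cite[Proposition~3.2]{Peq}. Lemma~\ref{lem:exchange}\,(2) below is that
argument, and Lemma~\ref{lem:exchange}\,(1) is the same argument with
points and members exchanged. Our contribution is the observation that
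this symmetry is all that Akama's theorem requires. We have not seen
\eqref{eq:char} stated before, although it could also be deduced from
the powerset theorems just cited.

Section~\ref{sec:bqo} contains the definitions and one lemma on
barriers. In Section~\ref{sec:bess} we prove the theorem with its
ordinal bound. Section~\ref{sec:unions} is a supplement on unions and is
not needed for that proof. Results of \cite{Akama12}, \cite{Peq} and
\cite{PS} are numbered as in the arXiv versions.

\section{Better quasi-orderings and barriers}\label{sec:bqo}

\subsection{Definition of BQOs by barriers}

We read a subset of $\omega$ as its increasing enumeration, so that we
may speak of its prefixes. For nonempty $u\subseteq\omega$, put
$u^-:=u\setminus\{\min u\}$. The definitions below are those used in
\cite{Akama12}.

\begin{definition}
\begin{enumerate}
\item A family $B$ of finite subsets of $\omega$ is a \emph{barrier} if
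$\bigcup B$ is infinite, every infinite subset of $\bigcup B$ has a
prefix in $B$, and no member of $B$ is a proper subset of another. In
particular, $\emptyset\notin B$.
\item For nonempty finite $s,t\subseteq\omega$, the notation $s\tri t$
means that $s$ is a prefix of $s\cup t$ and $t$ is a prefix of
$(s\cup t)^-$.
\item The countable ordinal $\ot(B)$ is the order type of the barrier
$B$ under the lexicographic ordering.
\end{enumerate}
\end{definition}

\begin{definition}
A function $f$ from a barrier $B$ to a quasi-ordering $(Q,\preceq)$ is
\emph{bad} if $f(s)\not\preceq f(t)$ for all $s,t\in B$ with $s\tri t$.
The quasi-ordering is an \emph{$\alpha$-}\textsc{wqo} if it admits no
bad function on a barrier $B$ with $\ot(B)\le\alpha$. It is a
\textsc{bqo} if this holds for every countable ordinal $\alpha$.
\end{definition}

\subsection{Prepending one integer}

For a barrier $B$, put
\[
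 B^+:=\bigl\{\,\{n\}\cup s\;;\; s\in B,\ n\in{\textstyle\bigcup}B,\
 n<\min s\,\bigr\}.
\]
Thus $u^-\in B$ for every $u\in B^+$. This family is the usual square
$B^2$, written as a product of barriers in the sense of
\cite[Section~2.2]{PS}. So the next lemma is known in substance
(\cite[Lemma~6]{Marcone01}, \cite[Lemma~2.6]{PS}). The present
description makes it quick to prove in full.

\begin{lemma}\label{lem:barrier}
Let $B$ be a barrier.
\begin{enumerate}
\item $B^+$ is a barrier, and $\ot(B^+)\le\ot(B)\cdot\omega$.
\item Each $u\in B^+$ has a unique prefix $u^\circ\in B$, and
$u^\circ\tri u^-$.
\item If $u,v\in B^+$ and $u\tri v$, then $u^-=v^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $V=\bigcup B$. A set has at most one prefix in $B$, because its
prefixes are nested.

(1) For infinite $\sigma\subseteq V$, prepending $\min\sigma$ to the
prefix of $\sigma^-$ in $B$ gives a prefix of $\sigma$ in $B^+$. As
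$\min\sigma$ can be any element of $V$, also $\bigcup B^+=V$. No
$u,v\in B^+$ satisfy $u\subsetneq v$, since this would give
$u^-\subsetneq v^-$ in $B$. Finally, grouping the members by their least
element exhibits $B^+$ as an ordered sum of $\omega$ many pieces, each
isomorphic to a subset of $B$ via $u\mapsto u^-$.

(2) Take an infinite $\sigma\subseteq V$ with prefix $u$, and let $s$ be
the prefix of $\sigma$ in $B$. We cannot have $u\subseteq s$, for then
$u^-\subsetneq s$. So $s$ is a prefix of $u$. As $s\ne\emptyset$, we have
$s\cup u^-=u$, and hence $s\tri u^-$.

(3) Both $u^-$ and $v^\circ$ are prefixes of $(u\cup v)^-$ that belong
to $B$.
\end{proof}

\section{Better elasticity --- exchanging points and members}
\label{sec:bess}

\begin{theorem}[Akama \cite{Akama12}]\label{thm:main}
Let $\op:\cM\to\cL$ be a deformation between set systems. If $\cM$ is a
\textsc{bess}, then so is $\op[\cM]=\{\op(M)\;;\;M\in\cM\}$.

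More precisely, for every countable ordinal $\alpha$, if $\qo{\cM}$ is
an $(\alpha\cdot\omega^2)$-\textsc{wqo}, then $\qo{\op[\cM]}$ is an
$\alpha$-\textsc{wqo}.
\end{theorem}

For infinite indecomposable $\alpha$, the second assertion is
\cite[Lemma~5]{Akama12}. We derive the theorem from a lemma in which no
deformation occurs.

\begin{lemma}\label{lem:exchange}
Let $\cL$ be a set system and $B$ a barrier.
\begin{enumerate}
\item If there is a bad $f:B\to\qo{\cL}$, then there is a bad
$g:B^+\to(\cL,\supseteq)$.
\item If there is a bad $f:B\to(\cL,\supseteq)$, then there is a bad
$g:B^+\to\qo{\cL}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u,v$ range over $B^+$. By Lemma~\ref{lem:barrier}, we have
$u^\circ\tri u^-$, and $u\tri v$ implies $f(u^-)=f(v^\circ)$.

(1) Since $f(u^\circ)\not\preceq_\cL f(u^-)$, we can choose a member
$g(u)\in\cL$ with
\[
 f(u^\circ)\in g(u)\not\ni f(u^-).
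\]
If $u\tri v$, then the point $f(u^-)=f(v^\circ)$ lies in $g(v)$ but not
in $g(u)$. Hence $g(u)\not\supseteq g(v)$.

(2) Since $f(u^\circ)\not\supseteq f(u^-)$, we can choose a point
\[
 g(u)\in f(u^-)\setminus f(u^\circ).
\]
If $u\tri v$, then the member $f(u^-)=f(v^\circ)$ contains $g(u)$ but
not $g(v)$. Hence $g(u)\not\preceq_\cL g(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that there is a bad function $B\to\qo{\op[\cM]}$ with
$\ot(B)\le\alpha$. Lemma~\ref{lem:exchange}\,(1) gives a bad function
$B^+\to(\op[\cM],\supseteq)$, which we write as $u\mapsto\op(M_u)$ with
$M_u\in\cM$. Because $\op$ preserves inclusion, $u\mapsto M_u$ is a bad
function $B^+\to(\cM,\supseteq)$. Lemma~\ref{lem:exchange}\,(2) now
gives a bad function $B^{++}\to\qo{\cM}$, and
$\ot(B^{++})\le\alpha\cdot\omega^2$. This proves the second assertion.
The first follows, since $\alpha\cdot\omega^2$ is countable.
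\end{proof}

Lemma~\ref{lem:exchange} also yields the equivalence \eqref{eq:char}
directly.

\begin{corollary}
A set system $\cL$ is a \textsc{bess} if and only if $(\cL,\supseteq)$
is a \textsc{bqo}. In particular, better elasticity depends only on the
isomorphism type of the inclusion ordering of $\cL$.
\end{corollary}

The proof of the theorem enlarges the barrier twice. To see that once
would not suffice, we quote two results of Marcone, which are used only
in the example that follows them. Let $I(\cX)$ denote the family of
lower-closed subsets of a quasi-ordering $\cX$, ordered by inclusion.

\begin{proposition}\label{prop:marcone}
Let $\beta$ be a countable infinite indecomposable ordinal, that is,
$\beta=\omega^\gamma$ with $1\le\gamma<\omega_1$.
\begin{enumerate}
\item Some $\beta$-\textsc{wqo} is not a
$(\beta\cdot\omega)$-\textsc{wqo} \textup{(\cite{Marcone94})}.
\item If $I(\cX)$ is a $\beta$-\textsc{wqo}, then $\cX$ is a
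$(\beta\cdot\omega)$-\textsc{wqo}
\textup{(\cite{Marcone01}; see \cite[Theorem~2.16]{PS})}.
\end{enumerate}
\end{proposition}

\begin{example}
Let $\alpha$ be countable, infinite and indecomposable. Take an
$(\alpha\cdot\omega)$-\textsc{wqo} $\cX=(Q,\preceq)$ that is not an
$(\alpha\cdot\omega^2)$-\textsc{wqo}. By two applications of
Proposition~\ref{prop:marcone}\,(2), $I(I(\cX))$ is not an
$\alpha$-\textsc{wqo}. On $\cM=\upsets{\cX}$, define a deformation by
\[
 \op(U):=\{\,D\in I(I(\cX))\;;\;Q\setminus U\in D\,\}.
\]
Then $\qo{\cM}=\cX$, and $\qo{\op[\cM]}$ is $I(I(\cX))$ with its least
element $\emptyset$ removed. A bad function never takes a least element
as a value, because every $s$ in a barrier satisfies $s\tri t$ for some
$t$ in that barrier. So $\qo{\op[\cM]}$ is not an $\alpha$-\textsc{wqo}.
Thus $\alpha\cdot\omega^2$ cannot be replaced by $\alpha\cdot\omega$ in
Theorem~\ref{thm:main}.
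\end{example}

\section{Unions of members of set systems}\label{sec:unions}

Let $\hat\cL$ consist of the unions of nonempty subfamilies of $\cL$,
and $\cL^{<\omega}$ of the unions of nonempty finite subfamilies. These
set systems are the subject of \cite[Section~4]{Akama12}. They too can
be treated without powerset orderings. The first assertion below
confirms \cite[Conjecture~2]{Akama12}. In the second, the implication
from (a) to (b) is essentially \cite[Lemma~6]{Akama12}.

\begin{theorem}\label{thm:unions}
Let $\cL$ be a set system.
\begin{enumerate}
\item $\qo{\cL}=\qo{\cL^{<\omega}}=\mathrm{qo}(\hat\cL)$. Hence if one of
$\cL$, $\cL^{<\omega}$, $\hat\cL$ is a \textsc{bess}, then all three are.
\item The following are equivalent:
\textup{(a)} $\qo{\cL}$ is a \textsc{wqo};
\textup{(b)} $\hat\cL$ is an \textsc{fess};
\textup{(c)} $\cL^{<\omega}$ is an \textsc{fess}.
\end{enumerate}
\end{theorem}

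\begin{proof}
(1) We have $\cL\subseteq\cL^{<\omega}\subseteq\hat\cL$, and the three
systems have the same points. If a union of members of $\cL$ contains
$x$ but not $y$, then so does one of those members.

(2) Condition (a) says that no infinite sequence of points satisfies
$t_i\not\preceq_\cL t_j$ for all $i<j$. By (1), any instance of
\eqref{eq:elastic} in $\hat\cL$ provides such a sequence. So (a) implies
(b). Next, (b) implies (c) because $\cL^{<\omega}\subseteq\hat\cL$.
Finally, suppose that $t_i\not\preceq_\cL t_j$ for all $i<j$, and choose
$L_{i,j}\in\cL$ with $t_i\in L_{i,j}\not\ni t_j$. The sets
$L_j=\bigcup_{i<j}L_{i,j}\in\cL^{<\omega}$ satisfy \eqref{eq:elastic}.
So (c) implies (a).
\end{proof}

The criterion for (b) and (c) stated in \cite[Theorem~3]{Akama12} adds a
further requirement to (a). Writing $\prec$ for the strict part of
$\preceq_\cL$, it asks that every $F:[\omega]^2\to\bigcup\cL$ with
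$F(\{i,j\})\prec F(\{i,j+1\})$ for all $i<j$ satisfy
$F(\{i,j\})\prec F(\{j,k\})$ for some $i<j<k$. This requirement has to
be dropped.

\begin{example}
Let $\cX$ be Rado's \textsc{wqo}~\cite{Rado} on the set $[\omega]^2$ of
two-element subsets of $\omega$. For $i<j$ and $k<l$, it is given by
\[
 \{i,j\}\preceq\{k,l\}\iff (i=k\text{ and }j\le l)\text{ or }j<k.
\]
For $\cL=\upsets{\cX}$, both $\cL^{<\omega}$ and $\hat\cL$ are
\textsc{fess}s by Theorem~\ref{thm:unions}. But the identity function
$F$ violates the further requirement.
\end{example}

\begin{thebibliography}{9}

\bibitem{Akama11}
Y.~Akama. ``Set systems: order types, continuous nondeterministic
deformations, and quasi-orders,'' \emph{Theoret. Comput. Sci.},
vol.~412, no.~45, pp.~6235--6251, 2011. arXiv:1106.5294.

\bibitem{Akama12}
Y.~Akama. ``A new order theory of set systems and better
quasi-orderings,'' \emph{Progress in Informatics}, no.~9, pp.~9--18,
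2012. arXiv:1112.2801.

\bibitem{Marcone94}
A.~Marcone. ``Foundations of BQO theory,'' \emph{Trans. Amer. Math.
Soc.}, vol.~345, no.~2, pp.~641--660, 1994.

\bibitem{Marcone01}
A.~Marcone. ``Fine analysis of the quasi-orderings on the power set,''
\emph{Order}, vol.~18, pp.~339--347, 2001.

\bibitem{NW}
C.~St.~J.~A. Nash-Williams. ``On well-quasi-ordering infinite trees,''
\emph{Proc. Cambridge Philos. Soc.}, vol.~61, pp.~697--720, 1965.

\bibitem{Peq}
Y.~Pequignot. ``Towards better: a motivated introduction to
better-quasi-orders,'' \emph{EMS Surv. Math. Sci.}, vol.~4, no.~2,
pp.~185--218, 2017. arXiv:1604.05866.

\bibitem{PS}
M.~Pouzet and N.~Sauer. ``From well-quasi-ordered sets to
better-quasi-ordered sets,'' \emph{Electron. J. Combin.}, vol.~13,
R101, 2006. arXiv:math/0601119.

\bibitem{Rado}
R.~Rado. ``Partial well-ordering of sets of vectors,''
\emph{Mathematika}, vol.~1, pp.~89--95, 1954.

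\end{thebibliography}

\end{document}
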